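# Characterising Rational Language Models: Conditional Distributions as States

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rational language models are a finite-state class of bidirectional language models. Shopov and Gerdjikov (2024) characterised them as the models for which the prefixes split into finitely many regular languages, each carrying finitely many distributions when conditioned on a suffix. Their proof uses the bimachine theorem in one direction and builds a bisequential decomposition in the other. In this work, we prove the full characterisation from the definition of a transducer. For necessity, we splice two runs. For sufficiency, we take the conditional distributions as states and verify the resulting transducer with the chain rule. As a by-product, we show that the languages in the characterisation need not be assumed regular.

## 1 Introduction

A unidirectional language model scores each letter using the letters before it. A bidirectional model also uses the letters after it, but its local predictions may fail to come from any joint distribution (Torroba Hennigen and Kim, 2023). Shopov and Gerdjikov (2024) avoid this problem by scanning a word twice, once in each direction. When both scans are finite-state, the resulting models are called *rational*.

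Their central structural result describes these models without reference to a transducer. A language model is rational exactly when the prefixes can be partitioned into finitely many regular languages so that, on each part, conditioning on a suffix yields only finitely many distributions. This is their Theorem 4.6, proved in an extended form as their Theorem D.5.

That proof, the only one we know of, passes through deterministic devices in both directions. It converts a transducer into a bimachine by a classical theorem. Conversely, it constructs a left congruence, an encoder and a generator, and composes the last two. However, the statement asks only for a transducer, which may be nondeterministic.

In this work, we use that freedom to remove all of these intermediate objects. Our proof needs only the subset and product constructions for finite automata. We explain it in Section 3 and give it in full in Appendix B. Section 4 contains two consequences, on which the main proof does not depend. Earlier work and borrowed ideas are discussed in Appendix A.

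## 2 Language Models and Transducers

Throughout, $\Sigma$ is a finite alphabet and $\epsilon$ is the empty word. For a word $\alpha$, we write $\alpha_i$ for its $i$-th letter, $\alpha_{\le i}$ for its prefix of length $i$, $\alpha_{>i}$ for the remaining suffix and $\alpha^\top$ for its reverse.

### 2.1 Conditional Distributions

**Definition 2.1.** A *language model* is a function $\mathbb P\colon\Sigma^*\to[0,1]$ whose values sum to $1$.

For $A\subseteq B\subseteq\Sigma^*$, let $\mathbb P(A):=\sum_{\alpha\in A}\mathbb P(\alpha)$ and $\mathbb P(A\mid B):=\mathbb P(A)/\mathbb P(B)$, where $0/0:=0$. The chain rule

$$\mathbb P(A\mid C)=\mathbb P(A\mid B)\,\mathbb P(B\mid C)\tag{1}$$

then holds for all $A\subseteq B\subseteq C$. Indeed, both sides vanish if $\mathbb P(B)=0$, and otherwise $\mathbb P(B)$ cancels.

**Definition 2.2.** The *conditionals* of $L\subseteq\Sigma^*$ are the functions

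$$\mathbb P_{L,\alpha}\colon L\to[0,1],\qquad \mathbb P_{L,\alpha}(\beta):=\mathbb P(\beta\alpha\mid L\alpha),$$

for $\alpha\in\Sigma^*$. We call $L$ *finitary* if it has finitely many distinct conditionals.

If $\mathbb P(L\alpha)>0$, then $\mathbb P_{L,\alpha}$ is the distribution that Shopov and Gerdjikov denote by $\mathbb P(\,\cdot\,\alpha\mid L\alpha)$. Otherwise, it is the zero function. Counting this one extra function does not affect finiteness.

### 2.2 Transducers

**Definition 2.3.** A *transducer* consists of a finite set $Q$ of states, a finite set $\Delta\subseteq Q\times\Sigma\times[0,1]\times Q$ of transitions and partial functions $\mathbb I,\mathbb F\colon Q\to[0,1]$. The domains of $\mathbb I$ and $\mathbb F$ are the *initial* and the *final* states, respectively.

A *run* on $a_1\cdots a_n$, where $n\ge0$, starts in an initial state $q_0$ and follows transitions $(q_{i-1},a_i,c_i,q_i)$. Its *weight* is $\mathbb I(q_0)c_1\cdots c_n$. If $q_n$ is final, the run is *accepting*, and its *output* is its weight times $\mathbb F(q_n)$.

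**Definition 2.4.** A transducer *realises* $\mathbb P$ if every word $\alpha$ has an accepting run and every accepting run on $\alpha$ has output $\mathbb P(\alpha)$. A language model is *rational* if some transducer realises it.

This is the notion used by Shopov and Gerdjikov. In particular, the outputs of different runs are not added.

**Definition 2.5.** A partition of $\Sigma^*$ is *stable* if, for every block $K$ and letter $a$, the set $Ka$ is contained in a block. That block is necessarily unique.

In a complete deterministic finite automaton, group the words by the state to which they lead. The non-empty groups form a finite stable partition into regular languages, which we call the *blocks of the automaton*.

## 3 Rational Language Models

In this section, we state the characterisation and explain the proof, beginning with a model on which the construction can be carried out by hand.

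### 3.1 Motivating Example

We borrow a model from Shopov and Gerdjikov (2024, Section 4.1). Let $\Sigma=\{0,1\}$, let $p_0,p_1\in(0,\frac12)$ be distinct, and let $w_0,w_1>0$ sum to $1$. Put

$$G_i(\beta):=(1-2p_i)p_i^{|\beta|},\qquad \mathbb P(\beta i):=w_iG_i(\beta),\qquad \mathbb P(\epsilon):=0.$$

The language $\Sigma^*$ has three conditionals. The empty suffix gives $\mathbb P$, and every suffix ending in $i$ gives $G_i$. They satisfy

$$G_i(\beta a)=G_i(\beta)\,p_i\qquad\text{and}\qquad \mathbb P(\beta i)=G_i(\beta)\,w_i.$$

These identities can be read as transitions. The state $G_i$ loops on each letter with output $p_i$, and moves to $\mathbb P$ on the letter $i$ with output $w_i$. Give each state $\mu$ the initial output $\mu(\epsilon)$. Then every run on $\beta$ that ends in $\mu$ has weight $\mu(\beta)$. Thus, making $\mathbb P$ the only final state, with output $1$, realises the model.

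### 3.2 Characterisation of Rational Language Models

**Theorem 3.1** (Shopov and Gerdjikov, 2024). *A language model is rational if and only if $\Sigma^*$ has a finite partition into regular finitary languages.*

For necessity, we group the prefixes by the set of states that they reach in a transducer. Given a suffix $\alpha$, the same path on $\alpha$ completes a run for every prefix $\beta$ in a group. Hence, up to a scalar, the function $\beta\mapsto\mathbb P(\beta\alpha)$ depends only on the state where that path starts. Conditioning removes the scalar.

For sufficiency, we refine the partition to a stable one and proceed as in the example. If $K$ and $K'$ are blocks with $Ka\subseteq K'$, the chain rule gives

$$\mathbb P_{K',\alpha}(\beta a)=\mathbb P_{K,a\alpha}(\beta)\cdot\mathbb P(Ka\alpha\mid K'\alpha)\qquad(\beta\in K).$$

The last factor does not depend on $\beta$, so it can label a transition between the two conditionals. See Appendix B for the complete proof, which covers all four conditions of the original Theorem D.5.

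### 3.3 Comparison with the Original Proof

The table lists what each proof requires.

| Step | Shopov and Gerdjikov (2024) | This work |
|---|---|---|
| Necessity | The bimachine theorem, cited, and a computation with the bimachine | The subset construction and one splice of runs |
| Refinement | Boolean atoms, then a product automaton | A product automaton |
| Construction | A left congruence, an encoder, and a generator with an extra state and a four-case output function | One transducer with one transition rule |
| Verification | A telescoping product, with zero probabilities and $\epsilon$ treated separately | One invariant for all words |
| Return to a transducer | Rationality of bisequential decompositions, cited | Not needed |

A deterministic construction must show that the next state is independent of the chosen representatives. We have no such obligation, because every transition preserves the invariant, whichever suffix gave rise to it.

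## 4 Canonical Partitions and Decompositions

In this section, we weaken the hypothesis of Theorem 3.1 and recover the deterministic representation that its proof avoids.

### 4.1 Non-regular Covers

**Definition 4.1.** We write $\beta\approx\gamma$ if there is a finite set $C\subset(0,\infty)$ such that $\mathbb P(\beta\alpha)\in C\cdot\mathbb P(\gamma\alpha)$ for all $\alpha\in\Sigma^*$. We write $\beta\equiv\gamma$ for the mirror condition, with $\mathbb P(\alpha\beta)\in C\cdot\mathbb P(\alpha\gamma)$.

**Theorem 4.1.** *A language model is rational if and only if $\Sigma^*$ is a finite union of finitary languages, regular or not. When this holds, the classes of $\approx$ form a finite stable partition into regular finitary languages.*

See Appendix C.1 for the proof.

### 4.2 Bisequential Decompositions

A transducer is *sequential* if it has one initial state and at most one transition for each source state and letter.

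**Definition 4.2.** A *bisequential decomposition* of $\mathbb P$ is given by two sequential transducers. The *encoder* has words over an alphabet $\Gamma$ as outputs, multiplied by concatenation. It reads $\alpha^\top$, and the reverse of its output is denoted $\eta(\alpha)$. The *generator* reads $\eta(\alpha)$ and outputs $\mathbb P(\alpha)$. The decomposition is *standard* if $\Gamma=\Sigma\times\Gamma'$ and the first coordinates of $\eta(\alpha)$ spell $\alpha$.

**Theorem 4.2.** *If $\mathbb P$ is rational, then $\equiv$ has finitely many classes and $\mathbb P$ has a standard bisequential decomposition whose encoder has one state per class. If $\mathbb P$ is also positive everywhere, no bisequential decomposition has a smaller encoder.*

This recovers the minimal lookahead of rational models determined by Shopov and Gerdjikov (2024, Theorem 4.7). Their proof of tightness relies on the sequentiality criterion of Mohri (1997), whereas ours writes down the generator (see Appendix C.2).

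## 5 Conclusion

We proved the characterisation of rational language models by working directly with nondeterministic transducers. Splicing runs shows that there are finitely many conditionals, and the chain rule turns those conditionals into a transducer. We also showed that the regularity assumption can be omitted.

## Limitations

Theorem 3.1 is due to Shopov and Gerdjikov, and our contribution to it is the proof. We do not revisit their separations in size and expressive power (Theorems 4.3, 4.4 and 5.4), which rest on short explicit examples. Our construction takes the conditionals as given, so it is not a learning algorithm.

## References

Jason Bell and Daniel Smertnig. 2021. Noncommutative rational Pólya series. *Selecta Mathematica*, 27. arXiv:1906.07271.

François Denis and Yann Esposito. 2008. On rational stochastic languages. *Fundamenta Informaticae*, 86(1–2):41–77.

Samuel Eilenberg. 1974. *Automata, Languages, and Machines*, volume A. Academic Press.

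Calvin C. Elgot and Jorge E. Mezei. 1965. On relations defined by generalized finite automata. *IBM Journal of Research and Development*, 9(1):47–68.

Stefan Gerdjikov, Stoyan Mihov, and Klaus U. Schulz. 2018. Space-efficient bimachine construction based on the equalizer accumulation principle. *Preprint*, arXiv:1803.04312.

Roland Guttenberg, Nathan Lhote, Mahsa Shirmohammadi, and James Worrell. 2026. Deciding determinizability and unambiguizability of $\mathbb Q$-weighted automata in polynomial space. *Preprint*, arXiv:2612.22120.

Mehryar Mohri. 1997. Finite-state transducers in language and speech processing. *Computational Linguistics*, 23(2):269–311.

Michael O. Rabin and Dana Scott. 1959. Finite automata and their decision problems. *IBM Journal of Research and Development*, 3(2):114–125.

Christophe Reutenauer and Marcel-Paul Schützenberger. 1991. Minimization of rational word functions. *SIAM Journal on Computing*, 20(4):669–685.

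Marcel-Paul Schützenberger. 1961. A remark on finite transducers. *Information and Control*, 4:185–196.

Georgi Shopov and Stefan Gerdjikov. 2024. Consistent bidirectional language modelling: Expressive power and representational conciseness. In *Proceedings of EMNLP 2024*, pages 5724–5768.

Lucas Torroba Hennigen and Yoon Kim. 2023. Deriving language models from masked language models. In *Proceedings of ACL 2023 (Short Papers)*, pages 1149–1159.

## A Related Work

The closest work is that of Shopov and Gerdjikov (2024). From their proof we retain the refinement by a product automaton, the fact that finiteness passes to subsets, and the outputs $\mathbb P(Ka\alpha\mid K'\alpha)$ and $\mathbb P(K)$. Their encoder stores one conditional for every block at once. Our transducer stores a single conditional, which also records the weights of all runs that reach it. We do not use the bimachine theorem (Schützenberger, 1961; Eilenberg, 1974; see Gerdjikov et al., 2018, for a construction) or the decomposition theorem of Elgot and Mezei (1965).

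The other ingredients have classical sources. The subset and product constructions appear in Rabin and Scott (1959). Splicing runs is the standard way to obtain the Hankel-type factorisation of rational word functions found in Reutenauer and Schützenberger (1991). The relations of Definition 4.1 adapt their syntactic congruence, as Shopov and Gerdjikov did for positive models. Using conditional distributions as states is familiar from probabilistic residual automata (see Denis and Esposito, 2008), where one conditions on a prefix alone.

Bell and Smertnig (2021) and Guttenberg et al. (2026) characterise the weighted automata that have an unambiguous equivalent. The latter also combine a deterministic computation on prefixes with a co-deterministic one on suffixes, using proportionality factors as weights. Both works start from a linear representation, assume different conditions and need substantially more algebra.

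## B Rational Language Models

In this appendix, we give the complete proof of Theorem 3.1.

### B.1 Finitary Languages

**Proposition B.1.** *A language $L$ is finitary if and only if there is a finite set $G$ of functions $L\to[0,\infty)$ such that, for each $\alpha$, the function $\beta\mapsto\mathbb P(\beta\alpha)$ on $L$ is a scalar multiple of a member of $G$. In particular, subsets of finitary languages are finitary.*

*Proof.* If $L$ is finitary, take its conditionals as $G$, since $\mathbb P(\beta\alpha)=\mathbb P_{L,\alpha}(\beta)\mathbb P(L\alpha)$. Conversely, suppose that $\mathbb P(\beta\alpha)=g(\beta)c$ for all $\beta\in L$. Then $\mathbb P_{L,\alpha}$ is zero if $\mathbb P(L\alpha)=0$, and equals $g/\sum_{\beta\in L}g(\beta)$ otherwise. Hence, $L$ has at most $|G|+1$ conditionals. For a subset of $L$, restrict the members of $G$. □

### B.2 Characterisation of Rational Language Models

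**Theorem B.1.** *For a language model $\mathbb P$, the following are equivalent:*

*(i) $\mathbb P$ is rational;*

*(ii) $\Sigma^*$ has a finite cover by regular finitary languages;*

*(iii) $\Sigma^*$ has a finite partition into regular finitary languages;*

*(iv) $\Sigma^*$ has a finite stable partition into regular finitary languages.*

*Proof.* The implications (iv) ⟹ (iii) ⟹ (ii) are immediate.

**(i) ⟹ (iv).** Take a transducer that realises $\mathbb P$, and let $S(\beta)$ be the set of states in which the runs on $\beta$ end. Since $S(\beta a)$ is determined by $S(\beta)$ and $a$, the non-empty sets $L_S:=\{\beta\mid S(\beta)=S\}$ are the blocks of a complete deterministic automaton. It remains to show that each $L_S$ is finitary.

For $q\in S$ and $\beta\in L_S$, choose a run on $\beta$ that ends in $q$, and let $g_q(\beta)$ be its weight. Given $\alpha$, pick $\beta_0\in L_S$ and an accepting run on $\beta_0\alpha$. After $\beta_0$, this run is in some state $q\in S$. Let $c$ be the product of its remaining transition outputs and its final output. For any $\beta\in L_S$, append those remaining transitions to the chosen run on $\beta$ ending in $q$. This gives an accepting run on $\beta\alpha$, so

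$$\mathbb P(\beta\alpha)=g_q(\beta)\,c\qquad\text{for all }\beta\in L_S.$$

Proposition B.1 now applies with $G=\{g_q\mid q\in S\}$.

**(ii) ⟹ (i).** Take the product of complete deterministic automata for the languages in the cover. Words in the same block of the product belong to the same languages of the cover. Thus, each block lies inside one of them and is finitary by Proposition B.1.

Define a transducer as follows, where $K$ and $K'$ range over the blocks, $a$ over $\Sigma$ and $\alpha$ over $\Sigma^*$.

- The states are the finitely many functions $\mathbb P_{K,\alpha}$. Functions with different domains are different states.
- The initial states are those $\mu$ with $\epsilon\in\mathrm{Dom}(\mu)$, and $\mathbb I(\mu):=\mu(\epsilon)$.
- The final states are the functions $\mathbb P_{K,\epsilon}$, and $\mathbb F(\mathbb P_{K,\epsilon}):=\mathbb P(K)$.
- The transitions are the tuples
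$$\big(\mathbb P_{K,a\alpha},\ a,\ \mathbb P(Ka\alpha\mid K'\alpha),\ \mathbb P_{K',\alpha}\big)\qquad\text{with }Ka\subseteq K'.$$

In a transition $(\mu,a,c,\nu)$, the output $c=\sum_{\beta\in\mathrm{Dom}(\mu)}\nu(\beta a)$ is determined by the other three entries. Hence, there are finitely many transitions. Moreover, (1) applied to $\{\beta a\alpha\}\subseteq Ka\alpha\subseteq K'\alpha$ gives

$$\beta a\in\mathrm{Dom}(\nu)\quad\text{and}\quad\nu(\beta a)=\mu(\beta)\,c\qquad\text{for all }\beta\in\mathrm{Dom}(\mu).\tag{2}$$

It follows by induction on $|\beta|$ that *if a run on $\beta$ ends in $\mu$, then $\beta\in\mathrm{Dom}(\mu)$ and the run has weight $\mu(\beta)$.* The base case is the definition of $\mathbb I$, and the step is (2). An accepting run on $\beta$ ends in some $\mathbb P_{K,\epsilon}$, so its output is

$$\mathbb P(\beta\mid K)\,\mathbb P(K)=\mathbb P(\beta).$$

Finally, every word $\beta$ has an accepting run. Let $K_i$ be the block containing $\beta_{\le i}$. By stability, $K_{i-1}\beta_i\subseteq K_i$, so there is a transition on $\beta_i$ from $\mathbb P_{K_{i-1},\beta_{>i-1}}$ to $\mathbb P_{K_i,\beta_{>i}}$. These transitions lead from the initial state $\mathbb P_{K_0,\beta}$ to the final state $\mathbb P_{K_{|\beta|},\epsilon}$. □

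## C Canonical Partitions and Decompositions

### C.1 Non-regular Covers

*Proof of Theorem 4.1.* By Theorem B.1, it suffices to assume that $\Sigma^*$ is covered by finitary languages $L_1,\dots,L_n$ and prove the claim about $\approx$.

Inverses and products of finite subsets of $(0,\infty)$ are finite, so $\approx$ is an equivalence relation. Also, $\beta\approx\gamma$ implies $\beta a\approx\gamma a$.

Split each $L_i$ into finitely many non-empty *pieces*, placing two words together when the same conditionals of $L_i$ vanish at them. Let $\beta$ and $\gamma$ lie in one piece. For each $\alpha$, either $\mathbb P(\beta\alpha)$ and $\mathbb P(\gamma\alpha)$ are both zero, or their ratio is $\mathbb P_{L_i,\alpha}(\beta)/\mathbb P_{L_i,\alpha}(\gamma)$, which is one of finitely many positive numbers. Hence, $\beta\approx\gamma$.

Each class is therefore a union of pieces, and there are finitely many classes. They are the blocks of the automaton with initial state $[\epsilon]$ and transitions from $[\beta]$ to $[\beta a]$ on $a$. Thus, they are regular and form a stable partition.

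To show that a class $K$ is finitary, fix $\gamma\in K$ and a word $\gamma_M$ in each piece $M\subseteq K$. If $\mathbb P(\gamma\alpha)=0$, then $\beta\mapsto\mathbb P(\beta\alpha)$ vanishes on $K$. Otherwise, it is positive on $K$ and, for $\beta$ in a piece $M\subseteq K$ of $L_i$,

$$\frac{\mathbb P(\beta\alpha)}{\mathbb P(\gamma\alpha)}=\frac{\mathbb P_{L_i,\alpha}(\beta)}{\mathbb P_{L_i,\alpha}(\gamma_M)}\cdot\frac{\mathbb P(\gamma_M\alpha)}{\mathbb P(\gamma\alpha)}.$$

As $\alpha$ varies, the first factor ranges over finitely many functions on $M$. The second ranges over finitely many numbers, because $\gamma_M\approx\gamma$. Since there are finitely many pieces, the left-hand side ranges over finitely many functions on $K$, and Proposition B.1 applies. □

### C.2 Bisequential Decompositions

*Proof of Theorem 4.2.* Reversing the transitions of a transducer and exchanging $\mathbb I$ with $\mathbb F$ shows that $\alpha\mapsto\mathbb P(\alpha^\top)$ is rational. Apply Theorem 4.1 to that model and reverse all words. We find that $\equiv$ has finitely many classes $[\beta]$, that $a[\beta]\subseteq[a\beta]$, and that there are finitely many functions

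$$\mathbb P^{\gamma,R}\colon R\to[0,1],\qquad \mathbb P^{\gamma,R}(\beta):=\mathbb P(\gamma\beta\mid\gamma R),$$

where $\gamma$ is a word and $R$ is a class.

The states of the encoder are the classes. It starts in $[\epsilon]$, all its states are final, and its initial and final outputs are empty. On $a$, it moves from $[\beta]$ to $[a\beta]$ and outputs $(a,[\beta])$. Thus, the $i$-th letter of $\eta(\alpha)$ is $(\alpha_i,[\alpha_{>i}])$.

The states of the generator are the functions $\mathbb P^{\gamma,R}$ together with $\mathbb P=\mathbb P^{\epsilon,\Sigma^*}$, which is initial with output $1$. A state $\mu$ is final, with output $\mu(\epsilon)$, if $\epsilon\in\mathrm{Dom}(\mu)$. On a letter $(a,R')$ with $aR'\subseteq\mathrm{Dom}(\mu)$, the generator outputs $c:=\sum_{\beta\in R'}\mu(a\beta)$ and moves from $\mu$ to the function

$$\nu\colon R'\to[0,1],\qquad \nu(\beta):=\mu(a\beta)/c.$$

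If $\mu=\mathbb P^{\gamma,R}$, then $\nu=\mathbb P^{\gamma a,R'}$, so $\nu$ is a state. This follows from (1) when $c>0$, and both functions vanish when $c=0$. In either case, $\mu(a\beta)=c\,\nu(\beta)$.

After $i\ge1$ letters of $\eta(\alpha)$, the state $\mu_i$ has domain $[\alpha_{>i}]$, so the generator never blocks. By the last identity, the weight so far times $\mu_i(\alpha_{>i})$ is independent of $i$. It equals $\mathbb P(\alpha)$ at $i=0$ and the output of the generator at $i=|\alpha|$.

For minimality, we follow the argument of Shopov and Gerdjikov (2024, Proposition D.7). Let $\mathbb P$ be positive and take any bisequential decomposition. Its encoder has a run on every word. If $\alpha^\top$ and $\beta^\top$ lead it to the same state, then $\eta(\gamma\alpha)=\tau\varphi$ and $\eta(\gamma\beta)=\tau\psi$, where only $\tau$ depends on $\gamma$. In the ratio $\mathbb P(\gamma\alpha)/\mathbb P(\gamma\beta)$, the non-zero weight of the generator on $\tau$ cancels. The ratio therefore depends on $\gamma$ only through the state reached on $\tau$, and so $\alpha\equiv\beta$. Hence, the encoder has at least as many states as $\equiv$ has classes. □
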